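# Linear-time neural density estimation on Markov random fields, optimal in sample size and dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a positive density on $[0,1]^d$ that is Markov to a graph with largest clique size $r$. Vandermeulen, Tai and Aragam proved that a product of ReLU networks learns such a Lipschitz density at the $L^1$ rate $n^{-1/(4+r)}$, and asked whether a tractable neural method can reach the optimal rate. We give one that is trained in $O(nd)$ operations on graphs of bounded degree. For $\beta$-smooth potentials, its Kullback–Leibler risk is $O(d\,n^{-2\beta/(2\beta+r)})$ and its $L^1$ risk is $O(\sqrt d\,n^{-\beta/(2\beta+r)})$. These bounds have no logarithmic factors and allow interactions of any fixed strength. In both losses the estimator is minimax on every such graph. We also determine the minimax exponent in every $L^q$ norm over positive Lipschitz Markov densities with no common lower bound. The clique rate holds in all dimensions exactly when $q\le r+2$.

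## 1 Introduction

Generative models are routinely fitted to images and sound with many thousands of coordinates, far beyond the reach of classical nonparametric guarantees. One explanation is that such data are organized locally: once the surroundings of a pixel are known, the rest of the image says little about it. Vandermeulen, Tai and Aragam (2024b), henceforth VTA, made this precise with Markov random fields (MRFs). Their main result, Theorem 4.2, concerns a positive Lipschitz density whose graph has largest clique size $r$. It shows that least squares over products of ReLU networks has $L^1$ error $\widetilde O_p(n^{-1/(4+r)})$.

That theorem leaves three gaps. The optimal exponent is $1/(2+r)$, and VTA ask whether neural networks can attain it tractably. The constant in their proof is exponential in the number of cliques, so the bound gives no useful control as the image grows. The constant also depends on $\inf p$, so the rate is not uniform over the densities that the theorem covers.

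Our main result closes the first two gaps. On a graph of bounded degree, a fixed number of gradient steps on local convex losses yields a product of ReLU networks with $L^1$ risk $O(\sqrt d\,n^{-1/(2+r)})$ in the Lipschitz case. The Kullback–Leibler (KL) risk per coordinate has a bound free of $d$. We assume no weak dependence or mixing. A second theorem addresses the third gap, by finding the best uniform rate in each $L^q$ norm.

## 2 Background and Related Work

We review the known rates and then credit the ideas that our proofs use.

### 2.1 Structured Density Estimation

For fixed $d$, the exponent $\beta/(2\beta+r)$ is known. It appears in Stone's (1994) analysis of spline maximum likelihood for log-densities with interactions of order $r$. VTA attain it for $\beta=1$, up to logarithms, with an intractable tournament. Kwon et al. (2025) and Fan et al. (2025) attain it up to logarithms with diffusion models, and Dai et al. (2025) treat MRFs with a classification loss. These are the closest neural results that we know. They fix $d$, bound the density away from zero, and analyze a global minimizer of a nonconvex objective.

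Sharp dependence on the graph is known for Gaussian and Ising models (Devroye et al., 2020). Kumar and Deb (2026) obtain bounds polynomial in the dimension for categorical fields.

### 2.2 Stronger Losses and Small Densities

Lepski (2013) and Rebelles (2015) study $L^\infty$ and $L^q$ risk for densities made of independent blocks. Changes of exponent with $q$ are known to arise from inhomogeneous smoothness and unbounded support (Goldenshluger and Lepski, 2014). The change found here has a different cause, since it occurs for Lipschitz densities on a cube. Vandermeulen, Tai and Aragam (2024a) give uniform $L^1$ bounds without positivity, in terms of a graph parameter that can be much larger than $r$.

### 2.3 Learning Markov Random Fields Locally

Our loss is a weighted form of the exponential loss of Jeon and Lin (2006) and of the interaction screening objective (Vuffray et al., 2016; Shah et al., 2021). Local estimating equations are conditionally centered regardless of phase transitions. This idea goes back to Besag (1974) and underlies the limit theorem of Comets and Janžura (1998). We combine it with a coloring argument as in Janson (2004), and with the small bias of projection estimators against smooth test functions (see Bickel and Ritov, 2003). Our second theorem uses a multiscale version of the selection rule of Yatracos (1985).

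## 3 Measuring Smoothness Locally

Let $G$ be a graph on $[d]$ with maximum degree at most $\Delta$. Write $B_v$ for the set consisting of $v$ and its neighbors, $r_v$ for the size of the largest clique containing $v$, and $r=\max_v r_v$. A continuous positive density $p$ on $[0,1]^d$ is *Markov to $G$* if each conditional density $p(x_v\mid x_{-v})$ depends only on $x_{B_v}$. For positive densities this is equivalent to the global Markov property.

Even for independent coordinates, $\sup p$, $1/\inf p$ and the Lipschitz constant of $p$ typically grow exponentially with $d$. We therefore place the smoothness assumption on the conditional densities. Let $E_v$ integrate out $x_v$ over $[0,1]$, and put

$$g_v=(I-E_v)\log p=(I-E_v)\log p(x_v\mid x_{-v}).$$

This is a function of $x_{B_v}$. For $\beta>0$ let $\ell=\lceil\beta\rceil$. The norm $\|f\|_{C^\beta}$ is the largest of the sup norms of the partial derivatives of order below $\ell$ and the $(\beta-\ell+1)$-Hölder constants of those of order $\ell-1$. Distances are measured in the maximum norm.

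**Definition 3.1.** $\mathcal M(G,\beta,L)$ is the set of continuous positive densities, Markov to $G$, with $\|g_v\|_{C^\beta}\le L$ for all $v$.

Every density in VTA's theorem lies in $\mathcal M(G,1,L)$ for some $L$. If $p\propto\exp\sum_S\phi_S(x_S)$, where $S$ ranges over cliques and $\|\phi_S\|_{C^\beta}\le L'$, then $L=2^{\Delta+1}L'$ works for every $d$. We never require $L$ to be small.

Expanding $I=\prod_u\big(E_u+(I-E_u)\big)$ gives the ANOVA decomposition

$$\log p=\sum_{S\subseteq[d]}f_S,\qquad f_S=\prod_{u\in S}(I-E_u)\prod_{u\notin S}E_u\,\log p,\qquad g_v=\sum_{S\ni v}f_S. \tag{1}$$

If $u\notin B_v$ then $(I-E_u)g_v=0$. So $f_S=0$ unless $S$ is empty or a clique, which is the theorem of Hammersley and Clifford (1971). Below, cliques are nonempty and need not be maximal.

## 4 Optimal MRF Density Estimation with Neural Networks

We first present a neural estimator that is fast and optimal over $\mathcal M$. We then give a second estimator, not computationally efficient, that is optimal up to logarithms without a lower bound on the density.

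### 4.1 The Neural Estimator

Set

$$\theta=\frac1{4(2\beta+\Delta+1)},\qquad K=\Big\lceil\frac1{\theta\min(\beta,1)}\Big\rceil,\qquad b_0=\lceil n^\theta\rceil .$$

Let $b_v$ be the smallest multiple of $b_0$ that is at least $n^{1/(2\beta+r_v)}$. The regular grids with $b_0$ and $b_v$ intervals per axis are called *coarse* and *fine*. Split the $n$ i.i.d. observations into batches $0,\dots,K$ of size $m=\lfloor n/(K+1)\rfloor$.

Fix $v$ and keep only the coordinates in $B_v$. Let $P_u$ be the orthogonal projection, in the variable $x_u$, onto functions that are polynomials of degree below $\ell$ on each fine interval. Define

$$Q=\sum_{\text{cliques }S\ni v}\ \prod_{u\in S}(P_u-E_u)\prod_{u\in B_v\setminus S}E_u .$$

This is an orthogonal projection in $L^2([0,1]^{B_v})$. Denote its kernel by $Q(x,y)$. We estimate $g_v$ in three stages.

1. Form the coarse histogram density $\tilde\pi$ from batch $0$. If a cell is empty, return $\hat g_v=0$. Otherwise put $\tilde a=E_v\log\tilde\pi$ and $g^0=Q\log\tilde\pi$.
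2. For $t=1,\dots,K$, put
$$g^t=g^{t-1}+\frac1m\sum_{X\in\text{batch }t}Q(\cdot,X)\,e^{-g^{t-1}(X)-\tilde a(X)}. \tag{2}$$
3. Store each ANOVA component of $g^K$ cell by cell, in products of Legendre polynomials with sup norm one. Return $\hat g_v=g^K$ if all coefficients lie in $[-\log n,\log n]$, and $\hat g_v=0$ otherwise.

Update (2) is a gradient step of size one, within the range of $Q$, for the convex loss $g\mapsto m^{-1}\sum_X e^{-g(X)-\tilde a(X)}$.

For each clique $S$, let $\hat f_S$ be the $S$-component of $\hat g_{\min S}$. Lemma A.4 inserts its coefficients into a ReLU network $\hat\psi_S>0$ that approximates $e^{\hat f_S}$. The remaining weights do not depend on the data. The estimator is

$$\hat p_n(x)=\frac1{\hat Z}\prod_{\text{cliques }S}\hat\psi_S(x_S),$$

where $\hat Z$ is the normalizing constant. The construction uses $G$ and $\beta$, but not $L$.

### 4.2 Main Result

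Write $D_\alpha(p\|p')=(\alpha-1)^{-1}\log\int p^\alpha (p')^{1-\alpha}$ for the Rényi divergence of order $\alpha>1$, and $D_1$ for the KL divergence. Put

$$\mathcal E_n(G)=\sum_{v=1}^d n^{-2\beta/(2\beta+r_v)}\ \le\ d\,n^{-2\beta/(2\beta+r)}.$$

**Theorem 4.1.** *Let $\beta,L>0$, $1\le\alpha<\infty$ and $n\ge2$, and let $G$ be any graph on $[d]$ with maximum degree at most $\Delta$.*

*(a) For every $p\in\mathcal M(G,\beta,L)$,*
$$\mathbb E\big[D_\alpha(p\|\hat p_n)+D_\alpha(\hat p_n\|p)\big]\le C\,\mathcal E_n(G),\qquad \mathbb E\|\hat p_n-p\|_1\le C\sqrt{\mathcal E_n(G)}.$$

*(b) The networks $\hat\psi_S$ have $O\big(\sum_v n^{r_v/(2\beta+r_v)}\log n\big)$ weights in total and are computed in $O(nd)$ operations.*

*(c) Every density estimator $\tilde p$ satisfies*
$$\sup_{p\in\mathcal M(G,\beta,L)}\mathbb E D_1(p\|\tilde p)\ge c\,\mathcal E_n(G),\qquad \sup_{p\in\mathcal M(G,\beta,L)}\mathbb E\|\tilde p-p\|_1\ge c\min\big\{1,\sqrt{\mathcal E_n(G)}\big\}.$$

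*All constants are positive and depend only on $\Delta,\beta,L,\alpha$.*

An operation is a step of real arithmetic, a comparison, a rounding, or an evaluation of $\exp$ or $\log$.

Adding up $d$ local errors would give a factor $d$ in the $L^1$ bound. Correlation decay could reduce this to $\sqrt d$, but we do not assume it. Instead we split each local error into a bias, a linear noise term and a second-order remainder. The bias is nearly orthogonal to every conditional density of $x_{B_v}$, whatever the other coordinates are. The noise is conditionally centered as a function of the training point. Hence each term contributes only the square of the local rate to the divergence. The proofs are in the appendices.

### 4.3 Consequences of the Main Result

Part (b) does not include computing $\hat Z$, which is not needed for likelihood ratios or single-site conditionals. In VTA's setting of a fixed graph, $\hat Z$ is also cheap to approximate.

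**Corollary 4.2.** *Fix any finite graph $G$. There is a product of clique networks, computable in $O(n)$ operations including its multiplicative constant, whose $L^1$ error is $O_p(n^{-1/(2+r)})$ for every positive Lipschitz density Markov to $G$.*

This answers VTA's question. For fixed $d$ it suffices to know $r$ rather than $G$. One takes $B_v=[d]$ and replaces cliques by all sets of size at most $r$, and the proof is unchanged. The examples below take $\beta=1$.

**Images.** In the $t$-th power of a large grid with diagonals, $r_v=(t+1)^2$ and $\Delta<(2t+1)^2$. For $t=2$, the minimax $L^1$ risk has order $\min\{1,\sqrt d\,n^{-1/11}\}$. The minimax KL risk per pixel has order $n^{-2/11}$ at every image size. VTA's theorem gives $n^{-1/13}$ in $L^1$, with a constant exponential in $d$. (Their Corollary 4.5 lists $n^{-1/9}$ for this graph. This appears to be a slip, as it is faster than the minimax rate.)

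**Sequences.** For a Markov chain of order $t$ and length $d>t$, we have $r_v=t+1$. For small $\varepsilon$, reaching $L^1$ error $\varepsilon$ takes $\Theta\big((d/\varepsilon^2)^{(t+3)/2}\big)$ samples.

**Hierarchical models.** On trees of bounded degree with $d\ge2$, the minimax $L^1$ risk has order $\min\{1,\sqrt d\,n^{-1/4}\}$.

### 4.4 Uniform Rates in Every $L^q$

Now fix $d$. Let $\mathcal P(G,L)$ be the set of all positive $L$-Lipschitz densities that are Markov to $G$. These are VTA's hypotheses, with no common lower bound on $p$.

**Theorem 4.3.** *Let $G$ be connected, $1\le q\le\infty$, and*
$$\gamma(q)=\min\Big\{\frac1{r+2},\ \frac{1+(d-r)/q}{d+1}\Big\}.$$
*There is $L_0(d)\ge1$ such that, for $L\ge L_0(d)$ and $n\ge2$,*
$$c\,n^{-\gamma(q)}\le\inf_{\tilde p}\sup_{p\in\mathcal P(G,L)}\mathbb E\|\tilde p-p\|_q\le C\,n^{-\gamma(q)}(\log n)^{C'},$$
*where $c,C,C'>0$ depend only on $d,L,q$.*

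For $d\ge r+2$, the clique rate therefore holds exactly when

$$q\le q^*:=(r+2)\,\frac{d-r}{d-r-1}.$$

The threshold $q^*$ decreases to $r+2$ as $d$ grows. Every finite $q$ still has a dimension-independent exponent, since $\gamma(q)\ge1/\max(r+2,q)$. When $d\ge r+2$, interpolating between $q=1$ and $q=\infty$ gives a strictly worse exponent at every intermediate $q$. The proof needs a separate weak-type inequality at $q^*$.

## 5 Conclusion

On graphs of bounded degree, local convex training gives a neural density estimator that is optimal in both $n$ and $d$, at any fixed interaction strength. Without a lower bound on the density, the clique size governs the $L^q$ rate up to an explicit threshold.

Several limitations remain. The constants in Theorem 4.1 grow quickly with $\Delta$ and $L$, and the smoothness $\beta$ must be known. We make no claim about the cost of sampling from $\hat p_n$ when $d$ is large. Theorem 4.3 treats only Lipschitz densities and leaves a logarithmic gap.

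## A Notation and Preliminaries

Norms and inner products use Lebesgue measure. Constants $c,C$ may change from line to line and have the dependence stated in the theorem being proved. In Appendices A and B, $p\in\mathcal M(G,\beta,L)$. Put

$$\rho_v=n^{-\beta/(2\beta+r_v)},\qquad \eta=n^{-\theta\min(\beta,1)}.$$

The choices in Section 4.1 give

$$b_v^{-\beta}\le\rho_v\le\eta^4,\quad b_v^{r_v}\le Cn\rho_v^2,\quad b_0^{|B_v|}\le Cn^{1/4},\quad \eta^2\ge n^{-1/4},\quad \eta^K\le n^{-1}\le\rho_v^2. \tag{3}$$

Let $p_v(\cdot\mid y)$ be the conditional density of $x_{B_v}$ given that the other coordinates equal $y$. Let $\pi_v$ be the marginal density of $x_{B_v}$.

**Lemma A.1.** *The densities $p_v(\cdot\mid y)$ and $\pi_v$ are at least $c$ and have $C^\beta$ norm at most $C$. Moreover, $\log\pi_v=g_v+a$ with $a=E_v\log\pi_v$.*

*Proof.* Telescoping gives
$$\Big(I-\prod_{u\in B_v}E_u\Big)\log p=\sum_{u\in B_v}\Big(\prod_{u'\in B_v,\,u'<u}E_{u'}\Big)g_u .$$
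The right side has $C^\beta$ norm at most $(\Delta+1)L$, and $p_v(\cdot\mid y)$ is its normalized exponential. The bounds pass to $\pi_v$ by averaging over $y$. Finally, $pe^{-g_v}$ does not depend on $x_v$, so neither does $\pi_ve^{-g_v}$. Since $E_vg_v=0$, the last claim follows. ∎

Write $\Psi(V)=\log\int e^Vp$. This functional is convex and $\Psi(0)=0$.

**Lemma A.2.** *Suppose $V_v$ depends only on $x_{B_v}$ and $\|V_v\|_\infty\le M$ for each $v$. Then*
$$\Psi\Big(\sum_vV_v\Big)\le C_M\sum_v\Big(\sup_y\big|\langle V_v,p_v(\cdot\mid y)\rangle\big|+\|V_v\|_2^2\Big).$$

*Proof.* Color the vertices greedily with $\chi\le1+\Delta+\Delta^2+\Delta^3$ colors, so that vertices of the same color are at distance at least $4$. By convexity, the left side is at most the average of $\Psi(\chi\sum_{v\in\mathcal I}V_v)$ over the color classes $\mathcal I$.

The blocks $B_v$, $v\in\mathcal I$, are disjoint, and no clique meets two of them. By (1), given the coordinates outside their union, the blocks are independent with densities of the form $p_v(\cdot\mid y)$. Hence
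$$\Psi\Big(\chi\sum_{v\in\mathcal I}V_v\Big)\le\sum_{v\in\mathcal I}\sup_y\log\big\langle e^{\chi V_v},p_v(\cdot\mid y)\big\rangle .$$
Now use $e^z\le1+z+C_Mz^2$ for $|z|\le\chi M$, then $\log(1+z)\le z$ and Lemma A.1. ∎

Fix $v$. Define $\Pi$ as $Q$ was defined, with $I$ in place of each $P_u$. By (1), $\Pi g_v=g_v$. Let $\|\phi\|_\beta$ be the largest $C^\beta$ norm of the restriction of $\phi$ to a coarse cell.

**Lemma A.3.** *The operators $\Pi$, $Q$ and $\Pi-Q$ are orthogonal projections, with norms at most $C$ on $L^1$ and $L^\infty$. The kernel of $Q$ is symmetric and satisfies*
$$|Q(x,y)|\le Cn\rho_v^2,\qquad\int|Q(x,y)|\,dy\le C,\qquad\int Q(x,y)\,dy_v=0,$$
*as does the kernel of each summand of $Q$. Furthermore,*
$$\|\phi\phi'\|_\beta\le C\|\phi\|_\beta\|\phi'\|_\beta,\qquad\|\Pi\phi\|_\beta\le C\|\phi\|_\beta,\qquad\|(\Pi-Q)\phi\|_\infty\le C\rho_v\|\phi\|_\beta .$$

*Proof.* We have $P_uE_u=E_uP_u=E_u$. So the summands of $Q$ are mutually orthogonal projections, as are those of $\Pi$, and $Q\Pi=\Pi Q=Q$. The kernel of $P_u$ is bounded by $Cb_v$ and vanishes unless its arguments share a fine interval. Each summand has at most $r_v$ factors $P_u-E_u$, one of which has $u=v$. Together with (3), this gives the operator and kernel bounds.

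The product bound is Leibniz's rule. The bound on $\|\Pi\phi\|_\beta$ holds because $E_u$ does not increase $\|\cdot\|_\beta$. Finally, $(\Pi-Q)\phi=\sum_S(I-\prod_{u\in S}P_u)\phi_S$, where $\phi_S$ is the ANOVA component of $\phi$ on the clique $S\ni v$. Every fine cell lies in a coarse cell. On it, $\phi_S$ is within $Cb_v^{-\beta}\|\phi\|_\beta$ of a Taylor polynomial, which $\prod_{u\in S}P_u$ reproduces. ∎

Networks may have skip connections. We use Proposition 3 of Yarotsky (2017): for $0<\varepsilon<1/2$, an explicit ReLU network with $O(\log(1/\varepsilon))$ weights computes $xy$ within $\varepsilon$ on $[-1,1]^2$.

**Lemma A.4.** *Let $v=\min S$. From the coefficients of $\hat f_S$ one can write down a ReLU network $\hat\psi_S>0$ with $O(b_v^{r_v}\log n)$ weights such that*
$$\|\log\hat\psi_S\|_\infty\le\|\hat f_S\|_\infty+1,\qquad\|\log\hat\psi_S-\hat f_S\|_1\le C/n .$$

*Proof.* For each fine interval, take a trapezoid function that vanishes outside it and equals $1$ on it except within $1/(b_vn^2)$ of its ends. Four ReLUs compute this function. Multiply the polynomial on each cell by the corresponding trapezoids and sum over cells. The result $F$ satisfies $|F|\le|\hat f_S|\le C\log n$, and it equals $\hat f_S$ off a set of measure $Cn^{-2}$.

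Computing $F$ takes $O(b_v^{r_v})$ multiplications, nested to bounded depth, of numbers bounded by $n^C$. After rescaling, Yarotsky's network performs each to any fixed inverse power of $n$ with $O(\log n)$ weights.

For $|z|\le C\log n$, the first $O(\log n)$ terms of the exponential series approximate $e^z$ to any fixed inverse power of $n$. Compute these terms by the recursion $z_i=z_{i-1}z/i$. They are bounded by $e^{|z|}\le n^C$, and the recursion amplifies each error by at most the same factor. Since $e^F\ge n^{-C}$, the accuracies can be chosen so that $|\log\hat\psi_S-F|\le1/n$. The exponential uses $O(\log^2n)$ weights, which is within the stated size. ∎

## B Proof of Theorem 4.1(a) and (b)

Define
$$U_v=\sum_{S:\,\min S=v}(\log\hat\psi_S-f_S),\qquad U=\sum_vU_v ,$$
so that $\hat p_n=p\,e^{U-\Psi(U)}$. We always have $\|U_v\|_\infty\le C\log n$. If $n$ is below a constant $n_0$, the divergences are at most $Cd\le C'\mathcal E_n(G)$. We may therefore assume $n\ge n_0$, and in particular $m\ge cn$.

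### B.1 The Local Iteration

Fix $v$ and drop it from the notation. Put
$$u_t=g-g^t,\qquad s=a-\tilde a,\qquad w=e^{-g-\tilde a}=e^s/\pi .$$
The function $s$ does not depend on $x_v$, so $Qe^s=0$.

The increment in (2) is the batch average of $Q(\cdot,X)w(X)e^{u_{t-1}(X)}$. Given the earlier batches, its mean is $Q(e^{s+u_{t-1}})$. Let $\xi_t$ be the increment minus this mean. Let $\zeta_t$ be the batch average of $Q(\cdot,X)w(X)$, which has conditional mean zero. Since $g^{t-1}$ lies in the range of $Q$, we have $(I-Q)u_{t-1}=(\Pi-Q)g$. Therefore

$$u_t=(\Pi-Q)g+Tu_{t-1}-R_t-\xi_t, \tag{4}$$

where
$$T\phi=Q\big((1-e^s)\phi\big),\qquad R_t=Q\big(e^s(e^{u_{t-1}}-1-u_{t-1})\big).$$

Let $\Omega_0$ be the event that every coarse cell count is within a factor $1\pm\eta/2$ of its mean. Let $\Omega_t$ be the intersection of $\Omega_{t-1}$ with $\{\|\xi_t\|_\infty\le\eta,\ \|\zeta_t\|_\infty\le\eta\}$.

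**Lemma B.1.** *There is $c_1>0$ such that the following hold for $0\le t\le K$.*

1. *On $\Omega_t$, $\|u_t\|_\infty\le C\eta$. On $\Omega_K$, $\hat g=g^K$.*
2. $\mathbb E\big[\|u_t\|_2^2\,\mathbf 1_{\Omega_t}\big]\le C(\rho^2+\eta^{2t+2})$.
3. $\Pr(\Omega_K^c)\le C\exp(-n^{c_1})$.
4. *For $1\le z\le n^{c_1}$, $\ \Pr\big(\|\hat g-g\|_\infty>C\rho\sqrt z\big)\le Cne^{-z}$.*

*Proof.* By Lemma A.1, $\log\pi$ varies by at most $C\eta$ on a coarse cell. So on $\Omega_0$ we have $\|\log\tilde\pi-\log\pi\|_\infty\le C\eta$. It follows that $\|s\|_\infty\le C\eta$, and that $T$ has norm at most $C\eta$ on $L^1$, $L^2$ and $L^\infty$. Also $Q\log\pi=Qg$, so $\|u_0\|_\infty\le C(\rho+\eta)\le C\eta$.

On $\Omega_0$, whenever $\|u_{t-1}\|_\infty\le C\eta$, equation (4) gives
$$\|u_t\|_j\le C\rho+C\eta\|u_{t-1}\|_j+\|\xi_t\|_j,\qquad j\in\{2,\infty\}. \tag{5}$$
The number of steps is a constant, so induction proves the bound in part 1. On $\Omega_K$ the coefficients of $g^K$ are then bounded by a constant. The test in stage 3 therefore passes for $n\ge n_0$.

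Condition on the earlier batches and suppose $\Omega_{t-1}$ holds. By Lemma A.3, each value of $\xi_t$ or $\zeta_t$, or of one of their ANOVA components, is an average of $m$ independent centered variables. These are bounded by $Cn\rho^2$ and have variance at most $Cn\rho^2$. Thus $\mathbb E[\|\xi_t\|_2^2\mathbf 1_{\Omega_{t-1}}]\le C\rho^2$, and (5) gives part 2 by induction.

Each component is a piecewise polynomial on at most $Cn$ cells. Its sup norm is therefore at most a constant times its largest absolute value on $Cn$ fixed points. Bernstein's inequality and a union bound give
$$\Pr\big(\Omega_{t-1}\cap\{\|\xi_t\|_\infty+\|\zeta_t\|_\infty>C\rho\sqrt z\}\big)\le Cne^{-z},\qquad1\le z\le\rho^{-2}. \tag{6}$$
By (3) and Chernoff's bound, $\Pr(\Omega_0^c)\le Cne^{-c\sqrt n}$. Taking $z=c\eta^2/\rho^2\ge c\eta^{-6}$ in (6) proves part 3. Part 4 follows from part 3, (6), the case $j=\infty$ of (5), and $\eta^K\le\rho$. ∎

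**Lemma B.2.** *We can write $U_v=\mathsf b_v+\mathsf z_v+\mathsf e_v+\mathsf o_v$, where the four terms are functions of $x_{B_v}$ with the following properties.*

1. $\|\mathsf b_v\|_\infty\le C\rho_v$ *and* $\sup_y|\langle\mathsf b_v,p_v(\cdot\mid y)\rangle|\le C\rho_v^2$.
2. $\mathsf z_v(x)=m^{-1}\sum_{t=1}^K\sum_{X\in\text{batch }t}\phi_{v,t,x}(X_{B_v})$. *Each $\phi=\phi_{v,t,x}$ is determined by batch $0$ and satisfies $\|\phi\|_\infty\le Cn\rho_v^2$, $\|\phi\|_1\le C$, and $\langle\phi,p_v(\cdot\mid y)\rangle=0$ for every $y$.*
3. $\|\mathsf e_v\|_\infty\le C$ *and* $\mathbb E\|\mathsf e_v\|_1\le C\rho_v^2$.
4. $\mathbb E\|\mathsf o_v\|_\infty\le C\rho_v^2$.

*Proof.* Let $E_<=\prod_{u\in B_v,\,u<v}E_u$. This operator retains exactly the components with $\min S=v$, so $\sum_{\min S=v}(\hat f_S-f_S)=E_<(\hat g-g)$. On $\Omega_0$ put
$$\mathsf b=-E_<\sum_{t=1}^KT^{K-t}(\Pi-Q)g,\qquad\mathsf z=E_<\sum_{t=1}^KT^{K-t}\zeta_t ,$$
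and off $\Omega_0$ set both to zero. Let $\mathsf e$ and $\mathsf o$ be $U_v-\mathsf b-\mathsf z$ multiplied by $\mathbf 1_{\Omega_K}$ and $\mathbf 1_{\Omega_K^c}$, respectively.

*Part 1.* Work on $\Omega_0$. The sup norm bound follows from Lemma A.3. The adjoint of $T$ is $T^*\phi=(1-e^s)Q\phi$, which we compare with $\bar T\phi=(1-e^s)\Pi\phi$. Since $e^s=\pi e^{-g}e^{-\tilde a}$, and $\tilde a$ is bounded and constant on coarse cells, $\|e^s\|_\beta\le C$.

Let $\phi=E_<p_v(\cdot\mid y)$, so that $\|\phi\|_\beta\le C$. Lemma A.3 and induction on $i\le K$ give
$$\|\bar T^i\phi\|_\beta\le C,\qquad\|(T^*)^i\phi-\bar T^i\phi\|_\infty\le C\rho .$$
Because $\Pi-Q$ is an orthogonal projection,
$$\big\langle T^i(\Pi-Q)g,\phi\big\rangle=\big\langle(\Pi-Q)g,\ (T^*)^i\phi-\bar T^i\phi\big\rangle+\big\langle(\Pi-Q)g,\ (\Pi-Q)\bar T^i\phi\big\rangle .$$
All four functions on the right are bounded by $C\rho$. As $E_<$ is self-adjoint, part 1 follows.

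*Part 2.* On $\Omega_0$ take $\phi_{v,t,x}(x')=k_t(x,x')w(x')$, where $k_t$ is the kernel of $E_<T^{K-t}Q$. Off $\Omega_0$ take zero. The kernel $k_t$ inherits the three displayed kernel properties in Lemma A.3, and $w\le C$. This gives the two norm bounds. The product
$$w(x')\,p(x'_v\mid x'_{-v})=e^{-\tilde a}/E_ve^{g}$$
does not depend on $x'_v$. So $\phi_{v,t,x}$ has conditional mean zero given all coordinates other than $v$. By the tower property, it also has conditional mean zero given those outside $B_v$.

*Part 3.* On $\Omega_K$, the functions $U_v$, $\mathsf b$ and $\mathsf z$ are bounded by $C$, so $\mathsf e$ is too. Unrolling (4) on this event gives
$$\mathsf e=E_<\Big[\sum_{t=1}^KT^{K-t}(R_t+\xi_t-\zeta_t)-T^Ku_0\Big]+\sum_{\min S=v}(\log\hat\psi_S-\hat f_S).$$
On $\Omega_{t-1}$ we have $\|R_t\|_1\le C\|u_{t-1}\|_2^2$. The difference $\xi_t-\zeta_t$ is the centered batch average of $Q(\cdot,X)w(X)(e^{u_{t-1}(X)}-1)$. Since $\|Q(\cdot,X)\|_2^2\le Cn\rho^2$, on $\Omega_{t-1}$ we also have
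$$\mathbb E\big[\|\xi_t-\zeta_t\|_1\mid\text{earlier batches}\big]\le C\rho\|u_{t-1}\|_2\le C\big(\rho^2+\|u_{t-1}\|_2^2\big).$$
Lemmas A.4 and B.1 and (3) now give
$$\mathbb E\|\mathsf e\|_1\le C\sum_{t=1}^K\eta^{K-t}(\rho^2+\eta^{2t})+C\eta^K+C/n\le C\rho^2 .$$

*Part 4.* We always have $\|U_v-\mathsf b-\mathsf z\|_\infty\le Cn$. Apply Lemma B.1(3). ∎

### B.2 From Local Errors to the Joint Density

*Proof of (a).* We show that, for each fixed real $\lambda$,
$$\mathbb E\Psi(\lambda U)\le C_\lambda\sum_v\rho_v^2=C_\lambda\mathcal E_n(G). \tag{7}$$
By convexity, and after replacing $\lambda$ by $4\lambda$, it suffices to treat the four sums from Lemma B.2 separately. Lemma A.2 gives the bound for $\sum_v\mathsf b_v$. It also gives $\Psi(\lambda\sum_v\mathsf e_v)\le C_\lambda\sum_v\|\mathsf e_v\|_1$. Trivially, $\Psi(\lambda\sum_v\mathsf o_v)\le|\lambda|\sum_v\|\mathsf o_v\|_\infty$.

For the noise, condition on batch $0$ and fix $x$ and $t$. Apply Lemma A.2 to $V_v=\lambda\phi_{v,t,x}/m$, viewed as functions of one training point $X\sim p$. They are bounded by $C_\lambda$, have conditional mean zero, and satisfy $\|V_v\|_2^2\le C_\lambda\rho_v^2/m$. Multiplying the resulting bounds over the $Km$ independent training points gives
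$$\mathbb E\Big[\exp\Big(\lambda\sum_v\mathsf z_v(x)\Big)\,\Big|\,\text{batch }0\Big]\le\exp\big(C_\lambda\mathcal E_n(G)\big).$$
Integrate against $p(x)\,dx$ and apply Jensen's inequality to the logarithm. This proves (7).

For $\alpha>1$,
$$D_\alpha(p\|\hat p_n)=\frac{\Psi((1-\alpha)U)}{\alpha-1}+\Psi(U),\qquad D_\alpha(\hat p_n\|p)=\frac{\Psi(\alpha U)-\alpha\Psi(U)}{\alpha-1}.$$
Convexity gives $-\Psi(U)\le\Psi(-U)$, so (7) bounds both expectations. The case $\alpha=1$ follows from $D_1\le D_2$. Pinsker's inequality gives the $L^1$ bound. ∎

*Proof of (b).* Fix $v$. The histogram and $g^0$ cost $O(n+b_0^{|B_v|}+b_v^{r_v})$ operations. In each step, an observation needs one evaluation of $g^{t-1}+\tilde a$ and updates $O(1)$ Legendre coefficients per clique. Centering the coefficient tables in each variable then costs $O(b_v^{r_v})$. Writing down the networks costs $O(b_v^{r_v}\log n)=O(n)$. Summing over $v$ gives both claims. ∎

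*Proof of Corollary 4.2.* With probability tending to one, $\Omega_K$ holds at all $d$ vertices. The product $\prod_S\hat\psi_S$ is then bounded above and below by positive constants. Its average over $n$ independent uniform points estimates $\hat Z$ with relative error $O_p(n^{-1/2})$. Combine this with parts (a) and (b). ∎

## C Proof of the Upper Bound in Theorem 4.3

Members of $\mathcal P=\mathcal P(G,L)$ are bounded by $1+L$, so we may assume that $n$ is large. Take $c_1$ from Lemma B.1 for the class $\mathcal M(G,1,1)$, and fix $A>\max(r+2,1/c_1)$. Put
$$\epsilon=\frac{(\log n)^A}n,\quad \varrho=\epsilon^{1/(r+2)},\quad t_0=\epsilon^{1/(d+1)},\quad\kappa=d-r-1,\quad\omega(t)=\varrho\,\max(t,t_0)^{-\kappa/(r+2)} .$$
Note that $\omega(t_0)=t_0$. Let $\mathbb P_n$ be the empirical measure.

**Lemma C.1.** *There is an estimator $\bar p$ such that, for every $p\in\mathcal P$, with probability at least $1-C/n$,*
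$$|\bar p(x)-p(x)|\le C\,\omega(p(x))\quad\text{for all }x.$$

*Proof.* Consider the dyadic cubes $J$ of side $h\ge t_0$. There are at most $2n$ of them. Put $t_J=h^{-d}\int_Jp$ and $\hat t_J=h^{-d}\mathbb P_n(J)$. By Bernstein's inequality, with probability at least $1-C/n$, all these cubes satisfy
$$|\hat t_J-t_J|\le C\sqrt{\frac{t_J\log n}{nh^d}}+C\frac{\log n}{nh^d}\le\frac{t_J}2+Lh. \tag{8}$$
Call $J$ *heavy* if $\hat t_J\ge8Lh$. Under (8), $p\ge3Lh$ on a heavy cube and $p\le19Lh$ on any other cube. The unit cube is not heavy.

Consider a fixed cube $J$ on which $p\ge3Lh$. The conditional density on $J$, rescaled to the unit cube, factorizes over cliques and has a $(1/3)$-Lipschitz logarithm. So it lies in $\mathcal M(G,1,1)$. Given their number $n_J$, the observations in $J$ are i.i.d. from this conditional density.

On each heavy cube, run the three stages of Section 4.1 on the rescaled observations. Let $\hat\pi_J$ be the normalization of $\exp\sum_S\hat f_S$. A heavy cube has $n_J\ge nh^{d+1}\ge(\log n)^A$, so Lemma B.1(4) applies with $z=3\log n$. Take a union bound over the fixed cubes described above. Outside an event of probability $C/n$, every heavy cube has logarithmic error at most
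$$Cn_J^{-1/(r+2)}\sqrt{\log n}\le C(\epsilon/h^{d+1})^{1/(r+2)}\le C.$$
By (8), the middle expression also bounds $|\hat t_J/t_J-1|$.

Given $x$, let $J$ be the largest heavy cube containing it. Let $\bar p(x)$ be $\hat t_J$ times the value of $\hat\pi_J$ at the rescaled point. The parent of $J$ is not heavy, so $3Lh\le p(x)\le38Lh$. Therefore
$$|\bar p(x)-p(x)|\le Ch(\epsilon/h^{d+1})^{1/(r+2)}=C\varrho h^{-\kappa/(r+2)}\le C\omega(p(x)).$$
If no heavy cube contains $x$, set $\bar p(x)=0$. In that case $p(x)\le38Lt_0\le C\omega(p(x))$. ∎

If $\kappa\le0$, then $\omega(p)\le C\varrho$ and $\gamma(q)=1/(r+2)$. Truncating $\bar p$ to $[0,1+L]$ proves the upper bound. From now on $\kappa\ge1$, so $\omega$ is nonincreasing and at most $t_0$.

Lemma C.1 confines large errors to places where $p$ is small. We now bound the volume of the set on which they occur.

**Test sets.** For each dyadic $\delta\in[\varrho,1]$, use the grid with $b=\lceil4L/\delta\rceil$ intervals per axis. For $f\in\mathcal P$, let $f_b$ equal, on each cell, the value of $f$ at its center. Then $\|f-f_b\|_\infty\le\delta/8$. Let $\mathcal H_\delta$ consist of the sets
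$$\{f_b-f'_b>\delta/2,\ f_b\le t\},\qquad f,f'\in\mathcal P,\ t>0 .$$

By (1), the values of $f_b$ are products of entries from at most $2^d$ tables, each of size at most $b^r$. So a set in $\mathcal H_\delta$ is determined by the signs of $2b^d$ polynomials of degree at most $2^d$ in at most $Cb^r$ variables. Warren's theorem, in the form given by Goldberg and Jerrum (1995), implies that $N$ real polynomials of degree at most $D$ in $W$ variables have at most $(8eDN)^W$ sign vectors. Hence $\log|\mathcal H_\delta|\le C\delta^{-r}\log n$.

**The estimator.** *Accept* $f\in\mathcal P$ if $|\bar p-f|\le C_1\omega(f)$ everywhere and, for all dyadic $\delta\in[\varrho,1]$ and $H\in\mathcal H_\delta$,
$$\Big|\mathbb P_n(H)-\int_Hf\Big|\le C_1\Big(\Big(\epsilon\delta^{-r}\int_Hf\Big)^{1/2}+\epsilon\delta^{-r}\Big). \tag{9}$$
Fix a finite $(1/n)$-net of $\mathcal P$ in the sup norm, which exists by the Arzelà–Ascoli theorem. Let $\tilde p$ be its first accepted member, or the uniform density if there is none.

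For large $C_1$, Lemma C.1, Bernstein's inequality and a union bound show that $p$ is accepted with probability at least $1-C/n$. We have $1/n\le\min(t_0,\varrho,\epsilon\delta^{-r})$. So, after enlarging $C_1$, the net point nearest to $p$ is accepted on the same event.

**A weak-type inequality.** Let $f$ and $f'$ both be accepted. Then $\|f-f'\|_\infty\le Ct_0$. Fix a dyadic $\delta\in[\varrho,1]$ for which $\{f-f'>\delta\}$ is nonempty, and put $\tau=(\varrho/\delta)^{(r+2)/\kappa}$.

At any point of that set, $\delta\le2C_1\omega(f')$, and therefore $\max(f',t_0)\le C\tau$. It follows that $\delta<f\le f'+Ct_0\le C\tau$ there. Consequently
$$\{f-f'>\delta\}\subseteq H:=\{f_b-f'_b>\delta/2,\ f_b\le C\tau\}\in\mathcal H_\delta .$$
On $H$ we have $f-f'>\delta/4$ and $f'<f\le C\tau$. Applying (9) to both $f$ and $f'$ gives
$$\delta\operatorname{vol}(H)\le C\sqrt{\epsilon\delta^{-r}\tau\operatorname{vol}(H)}+C\epsilon\delta^{-r}.$$
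Since $\delta\le C\tau$, this implies $\operatorname{vol}(H)\le C\tau\epsilon\delta^{-r-2}=C(\varrho/\delta)^{q^*}$. Exchanging $f$ and $f'$ and using monotonicity in $\delta$, we obtain
$$\operatorname{vol}\{|f-f'|>\delta\}\le C(\varrho/\delta)^{q^*}\qquad\text{for all }\delta\ge\varrho .$$

**Integration.** For finite $q$, with probability at least $1-C/n$,
$$\|\tilde p-p\|_q^q\le\varrho^q+C\varrho^{q^*}\int_\varrho^{Ct_0}\delta^{q-q^*-1}\,d\delta .$$
For $q\le q^*$ this is at most $C\varrho^q\log n$. For $q>q^*$ it is at most $Ct_0^q(\varrho/t_0)^{q^*}=Ct_0^{q+d-r}$. For $q=\infty$ we have the bound $Ct_0$ from above. The exceptional event adds at most $C/n$ to the risk. These are the stated rates. ∎

## D Lower Bounds

We use Assouad's method (see Tsybakov, 2009). Let $\sigma$ be a uniformly random sign vector indexing densities $p_\sigma$. Suppose that flipping one sign changes the law of the sample by at most $1/2$ in KL divergence. By Pinsker's inequality, every estimator of a given sign then errs with probability at least $1/4$. For a norm loss, any estimator may be replaced by the nearest $p_{\hat\sigma}$ at the cost of a factor $2$.

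For each clique size, fix a smooth function $\varphi$ compactly supported in the open unit cube, with $\int\varphi=0$ and $\|\varphi\|_\infty=1$.

### D.1 Proof of Theorem 4.1(c)

Repeatedly choose a remaining vertex $v_i$ with the largest value of $r_v$, and discard all vertices within distance $2$ of it. Let $S_i$ be a largest clique of $G$ containing $v_i$. These cliques are disjoint. Each round discards at most $1+\Delta^2$ vertices, so
$$\mathcal E_n(G)/(1+\Delta^2)\le\sum_i\rho_{v_i}^2\le\mathcal E_n(G).$$

Let $N_i=\lceil n^{1/(2\beta+|S_i|)}\rceil$ and $\delta_i=c_0\tau N_i^{-\beta}$, where $0<\tau\le1$. Define
$$p_\sigma(x)=\prod_i\pi_{i,\sigma}(x_{S_i}),\qquad\pi_{i,\sigma}(y)=1+\delta_i\sum_{z\in\{0,\dots,N_i-1\}^{S_i}}\sigma_{i,z}\,\varphi(N_iy-z).$$
The bumps have disjoint supports, so $\|\log\pi_{i,\sigma}\|_{C^\beta}\le Cc_0$ when $c_0\le1/2$. Hence $p_\sigma\in\mathcal M(G,\beta,L)$ for small $c_0$. One flip has sample KL divergence at most $Cn\delta_i^2N_i^{-|S_i|}\le Cc_0^2\le1/2$. Thus every estimator of $\pi_{i,\sigma}$ has average $L^1$ error at least $c\delta_i$.

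**KL loss.** Take $\tau=1$. The Bayes estimator for $D_1(p_\sigma\|\cdot)$ is the posterior mean of $p_\sigma$. The posterior factorizes over $i$, so this mean is a product of densities $\bar\pi_i$. By Pinsker's and Jensen's inequalities, the Bayes risk satisfies
$$\sum_i\mathbb E D_1(\pi_{i,\sigma}\|\bar\pi_i)\ge c\sum_i\delta_i^2\ge c\,\mathcal E_n(G).$$

**$L^1$ loss.** Take $\tau=\min\{1,\mathcal E_n(G)^{-1/2}\}$. Then $\Sigma=\sum_i\delta_i^2$ satisfies $c\min\{1,\mathcal E_n(G)\}\le\Sigma\le1$. Put $\Gamma(\sigma,\sigma')=\sum_i\|\pi_{i,\sigma}-\pi_{i,\sigma'}\|_2^2$.

Under $p_{\sigma'}$, the variables $Y_i=\pi_{i,\sigma}/\pi_{i,\sigma'}-1$ are independent, centered and bounded by $4\delta_i$. Let
$$W=\frac{p_\sigma}{p_{\sigma'}}-1=\sum_iY_i\prod_{j<i}(1+Y_j).$$
Then $\mathbb EW^2\ge\sum_i\mathbb EY_i^2\ge\frac23\Gamma$. The summands of $W$ are martingale differences. Their fourth moments are at most $C\delta_i^4\prod_j(1+C\delta_j^2)\le C\delta_i^4$. Burkholder's and Minkowski's inequalities give $\mathbb EW^4\le C\Sigma^2$. By Hölder's inequality,
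$$\|p_\sigma-p_{\sigma'}\|_1=\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\ge\frac{c\,\Gamma(\sigma,\sigma')^{3/2}}\Sigma .$$
Every sign is misestimated with probability at least $1/4$, so $\mathbb E\Gamma(\sigma,\hat\sigma)\ge c\Sigma$. By Jensen's inequality, the average $L^1$ risk is at least $c\sqrt\Sigma$. ∎

### D.2 Proof of the Lower Bound in Theorem 4.3

Use the preceding construction with $\beta=\tau=1$ and a single clique of size $r$. Its densities lie in $\mathcal P$, and $\|\cdot\|_q\ge\|\cdot\|_1$. This gives the bound $cn^{-1/(r+2)}$.

For the other exponent, we place the bumps in a thin tube of small mass. Since $G$ is connected, we may order the vertices so that $[r]$ is a clique and each $v>r$ has a neighbor $\iota(v)<v$. Fix a Lipschitz density $\nu$ supported in $[0,1/3]$. Fix a Lipschitz function $0\le\chi\le1$ that is supported in $[0.6,0.9]$ and equals $1$ on $[0.7,0.8]$.

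Let $h=c_0n^{-1/(d+1)}$ with $c_0\le1/(10d)$. Place $N\ge ch^{-r}$ disjoint cubes of side $h$ in $[0.7,0.8]^r$, and let $\varphi_z$ be $\varphi$ rescaled to the $z$-th cube. Define
$$F_\sigma(x)=h\Big(1+\frac12\sum_z\sigma_z\varphi_z(x_{[r]})\Big)\prod_{v\le r}\chi(x_v)\prod_{v>r}\Big(1-\frac{|x_v-x_{\iota(v)}|}h\Big)_+ .$$
This function is supported in $[1/2,1]^d$. Integrating out $x_d,\dots,x_{r+1}$ in turn shows that its mass is $\mu=h^{1+d-r}(\int\chi)^r<1$. Hence
$$p_\sigma(x)=(1-\mu)\prod_v\nu(x_v)+F_\sigma(x)$$
is a density. Its Lipschitz constant is at most some $L_0(d)/2$, independently of $h$ and $\sigma$.

**Approximation within $\mathcal P$.** Each of the two summands of $p_\sigma$ is a product of nonnegative Lipschitz factors, indexed by the cliques $[r]$ and $\{v,\iota(v)\}$ for $v>r$. Call these factors $\psi_S^0$ and $\psi_S^1$. Multiplying by cutoffs that leave the products unchanged, we may assume that $\psi_S^0$ vanishes outside $[0,0.4]^S$ and $\psi_S^1$ vanishes outside $[0.45,1]^S$.

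These cliques form a connected hypergraph. So every mixed term in the expansion of $\prod_S(\psi_S^0+\psi_S^1)$ contains two factors of different types that share a coordinate, and therefore vanishes. Thus $p_\sigma=\prod_S(\psi_S^0+\psi_S^1)$.

Add $\varepsilon>0$ to each factor and normalize. For fixed $h$, the resulting positive Markov densities converge to $p_\sigma$ in Lipschitz norm as $\varepsilon\to0$. They eventually lie in $\mathcal P(G,L_0)$. By Fatou's lemma, an estimator's maximal risk over $\mathcal P$ is at least its risk at each $p_\sigma$.

**Assouad's bound.** One flip has sample KL divergence at most $Cnh^{d+1}$, which is at most $1/2$ for small $c_0$. If $\sigma$ and $\sigma'$ differ in $j\ge1$ places, then
$$\|p_\sigma-p_{\sigma'}\|_q\ge ch(jh^d)^{1/q}\ge c\,h^{1+(d-r)/q}\,\frac jN .$$
The expected number of misestimated signs is at least $N/4$. The risk is therefore at least $c\,n^{-(1+(d-r)/q)/(d+1)}$. ∎
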